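# Sharp conditions for Gaussian outputs of fully convolutional networks with linear process input: the role of the activation function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betken, Micali and Schmidt-Hieber showed that the pooled output of a fully convolutional network with Lipschitz activation is asymptotically Gaussian if the input is a linear process with finite variance and absolutely summable coefficients. We determine how far summability can be relaxed. Consider all linear processes with continuous transfer function, $r$-summable coefficients ($1\le r\le2$) and i.i.d. innovations with $p\ge2$ moments. For the ReLU, and for every other non-affine activation with finitely many linear pieces, the central limit theorem holds throughout this class if and only if $p\ge 6-4/r$. For the sigmoid, the condition is $p\ge2r$. For the class of all Lipschitz activations, no $r>1$ is admissible, even if the innovations are bounded. Each counterexample uses a single neuron. In the first two cases its normalized output has a Poisson limit along a subsequence. In the third, every probability distribution is a subsequential limit.

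## 1 Introduction

Once a network has been trained, its parameters are fixed and its output is random only through the input. For fully convolutional networks (FCNs) with global average pooling (GAP), Betken, Micali and Schmidt-Hieber [3] proved that the output distribution becomes Gaussian as the input time series grows longer. Their inputs are linear processes $\mathbf X_t=\sum_jA_j\mathbf Z_{t-j}$ with finite variance and $\sum_j\|A_j\|<\infty$. All Lipschitz activations are treated alike, including the ReLU and the sigmoid used in their simulations.

Absolute summability ignores cancellation between the coefficients. A process can violate it and still have a continuous, almost constant spectral density. It is therefore natural to ask whether it can be weakened to $\sum_j\|A_j\|^r<\infty$ for some $r>1$, if the transfer function stays continuous and the innovations have $p$ moments.

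We answer this for all $r\in[1,2]$ and $p\ge2$. The answer depends on the activation.

| Activation | The central limit theorem holds for all FCNs and all such inputs if and only if |
|---|---|
| sigmoid, tanh, softplus, GELU | $p\ge 2r$ |
| ReLU, leaky ReLU, hard tanh | $p\ge 6-4/r$ |
| all Lipschitz activations together | $r=1$ |

The last row shows that the summability exponent in [3] cannot be improved at the generality stated there. The second row is our main finding. The ReLU is not differentiable and the innovations may be discrete, yet four moments allow any square summable coefficients with continuous transfer function. For $1<r<2$, however, $6-4/r>2r$, so ReLU networks need strictly more moments than sigmoid networks. With three moments, for example, the sigmoid tolerates $r\le3/2$ and the ReLU only $r\le4/3$.

The first row is a benchmark. It corresponds to a boundary found by Surgailis [14] for regularly varying coefficients. To our knowledge, the exponent $6-4/r$ is new. Our positive results also cover the weighted pooling layers of [3].

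### Notation

We write $\|\cdot\|$ for the Euclidean norm of vectors and sequences and for the spectral norm of matrices. The supremum norm of a function is $\|\cdot\|_\infty$, and $x_+=\max\{x,0\}$. Convergence in distribution is denoted by $\xrightarrow{\mathcal D}$. Normal distributions may be degenerate.

The class of Lipschitz functions $\mathbb R^d\to\mathbb R$ is $\mathcal H^1$. For $1<s\le2$, $\mathcal H^s$ consists of the differentiable functions whose gradient is bounded and Hölder continuous of order $s-1$. These classes decrease in $s$.

A function is *max-affine* if it is the maximum of finitely many affine functions, and $\mathcal{PL}$ is the class of differences of two max-affine functions. On $\mathbb R$, these are the continuous functions with finitely many linear pieces.

## 2 Asymptotic normality for weighted sums without absolute summability

Throughout, $r\in[1,2]$ and $p\in[2,\infty)$.

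**Assumption A$(r,p)$.** The input is the $\mathbb R^d$-valued process $\mathbf X_t=\sum_{j\ge0}A_j\mathbf Z_{t-j}$, with centered i.i.d. random vectors $\mathbf Z_j$ and possibly rectangular matrices $A_j$, such that
$$\mathbb E\|\mathbf Z_0\|^p<\infty,\qquad \sum_{j\ge0}\|A_j\|^r<\infty .$$
Moreover, the transfer function $\widehat A(\omega)=\sum_jA_je^{-\mathrm ij\omega}$, defined in the $L^2$ sense, has a continuous version on the circle.

For $r=1$ continuity is automatic, and A$(1,2)$ is the assumption of [3]. For $r>1$ some restriction on $\widehat A$ is needed. Indeed, for $A_j=(j+1)^{-\beta}$ with $1/2<\beta<1$, even the sample mean converges more slowly than $n^{-1/2}$. In contrast, the non-summable coefficients $j^{-\beta}\cos(j\log j)$ have a continuous transfer function [18, Section V.4].

We use the weight conditions of [3]. The deterministic numbers $w^{(n)}_{t,m}$, $m=1,\dots,M$, vanish for $t\notin\{1,\dots,n\}$ and satisfy
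$$\frac1n\sum_t w^{(n)}_{t,m}w^{(n)}_{t+h,\ell}\longrightarrow G_{m\ell}(h)\in\mathbb R\quad\text{for all }m,\ell\text{ and }h\in\mathbb Z,\tag{W1}$$
$$\max_{t,m}|w^{(n)}_{t,m}|=o(\sqrt n).\tag{W2}$$

**Theorem 1.** *Assume A$(r,p)$, (W1) and (W2). Suppose that each of $f_1,\dots,f_M$ satisfies one of the following:*

*(a) $f_m\in\mathcal H^r$ and $p\ge2r$;*

*(b) $f_m\in\mathcal{PL}$ and $p\ge6-4/r$.*

*Then*
$$\Big(\frac1{\sqrt n}\sum_{t=1}^nw^{(n)}_{t,m}\big(f_m(\mathbf X_t)-\mathbb Ef_m(\mathbf X_t)\big)\Big)_{m=1,\dots,M}\xrightarrow{\mathcal D}\mathcal N(0,\Sigma),$$
*where*
$$\Sigma_{m\ell}=\lim_{H\to\infty}\sum_{|h|<H}\Big(1-\frac{|h|}H\Big)G_{m\ell}(h)\operatorname{Cov}\big(f_m(\mathbf X_0),f_\ell(\mathbf X_h)\big).\tag{1}$$

For $r=1$ this is Theorem 1 of [3], with the covariance matrix in symmetrized form. No smoothness of the innovation distribution is required.

The proof is in Appendix A. For (b), we hide a small random fraction of the innovations and average over them. By convexity, this barely changes the weighted sum. It nevertheless smooths the kinks of $f_m$ enough for a martingale approximation to work.

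## 3 Fully convolutional networks

We use the architecture of [3].

**Definition 1.** Let $\mathbf H^{(0)}_t=\mathbf x_t\in\mathbb R^d$ for $1\le t\le n$, and $\mathbf H^{(0)}_t=\mathbf x_t=0$ for $t>n$. An FCN with activation $\sigma$ computes
$$\mathbf H^{(\ell)}_t=I^{(\ell)}\mathbf H^{(\ell-1)}_t+\sigma\Big(\mathbf b^{(\ell)}+\sum_{j=0}^{k_\ell-1}W^{(\ell)}_j\mathbf H^{(\ell-1)}_{t+j}\Big),\qquad \ell=1,\dots,L.$$
Here $\sigma$ acts on each coordinate, and the matrices and biases do not depend on $n$. The pooled output is $\mathrm{GAP}_n=\frac1n\sum_{t=1}^n\mathbf H^{(L)}_t$.

**Lemma 2.** *Let $K=1+\sum_\ell(k_\ell-1)$. There is a map $\mathbf g$ such that $\mathbf H^{(L)}_t=\mathbf g(\mathbf x_t,\dots,\mathbf x_{t+K-1})$ for all $t\ge1$. If $\sigma$ lies in $\mathcal{PL}$ or in $\mathcal H^s$, then each component of $\mathbf g$ lies in the same class.*

We say that **CLT$(\sigma,r,p)$ holds** if $\sqrt n(\mathrm{GAP}_n-\mathbb E\,\mathrm{GAP}_n)$ has a normal limit for every FCN with activation $\sigma$ and every input satisfying A$(r,p)$.

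**Theorem 3.** *Let $r\in[1,2]$ and $p\in[2,\infty)$.*

*(i) For every non-affine $\sigma\in\mathcal{PL}$, CLT$(\sigma,r,p)$ holds if and only if $p\ge6-4/r$.*

*(ii) For every non-affine $\sigma\in\mathcal H^2$, CLT$(\sigma,r,p)$ holds if and only if $p\ge2r$.*

*(iii) Let $s\in[1,2]$. Then CLT$(\sigma,r,p)$ holds for all $\sigma\in\mathcal H^s$ if and only if $r\le s$ and $p\ge2r$.*

*Whenever these conditions hold, asymptotic normality extends to the weighted pooling layer $\frac1n\sum_tw^{(n)}_t\mathbf H^{(L)}_t$ with deterministic weights satisfying (W1) and (W2).*

Both results are proved in Appendix C. The necessity statements concern the whole class A$(r,p)$. Particular inputs outside the stated ranges can still have Gaussian limits.

## 4 Single neurons with non-Gaussian output

In this section, $X_t=\sum_{j\ge0}a_jZ_{t-j}$ is scalar and the network is a single neuron,
$$\mathrm{GAP}_n=\frac1n\sum_{t=1}^n\sigma(X_t+b).$$
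In the first two theorems the transfer function is uniformly close to $1$, so the spectral density is nearly that of white noise.

### 4.1 Too few moments

**Theorem 4.** *Let $p\ge2$, $\beta\in(1/2,1)$ and $\delta\in(0,1)$. Let $\sigma$ be non-affine, and suppose that either*

*(a) $\sigma\in\mathcal H^2$ and $p<2/\beta$, or*

*(b) $\sigma\in\mathcal{PL}$ and $p<6-4\beta$.*

*Then there are a bias $b$, symmetric integer-valued innovations with $\mathbb E|Z_0|^p<\infty$, and coefficients $a_j=O(j^{-\beta})$ with $\widehat a$ continuous and $\|\widehat a-1\|_\infty\le\delta$, such that*
$$\frac{\mathrm{GAP}_{n_k}-\alpha_k}{\gamma_k}\xrightarrow{\mathcal D}\mathrm{Poisson}(1)$$
*for some $n_k\uparrow\infty$ and real numbers $\alpha_k,\gamma_k$ with $\sqrt{n_k}\,|\gamma_k|\to\infty$.*

By convergence of types, no centering and scaling then gives a non-degenerate normal limit along the full sequence.

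Taking $p=3$ and $\beta=0.7$ in (b) produces an input that satisfies A$(3/2,3)$. On this input every sigmoid network is asymptotically normal, while a single ReLU neuron is not.

The following heuristic explains the exponent in (b). Take a block of $N$ coefficients $\pm N^{-\beta}$. It contributes noise of size $h=N^{1/2-\beta}$ to the input. If the rest of the input has an atom at the kink of $\sigma$, a positive fraction of the observations lies within $h$ of the kink. An innovation of size $z=\sqrt N$ moves $N$ observations by $\pm h$. The linear effects cancel, but the kink leaves a total change of order $Nh=z^{3-2\beta}$. With $p$ moments, such an innovation can occur once in about $n=z^p$ observations. Its effect exceeds $\sqrt n$ when $p<6-4\beta$.

### 4.2 Too little smoothness

For $s\in[1,2)$ and $\phi\in C^1(\mathbb R)$, put
$$\|\phi\|_{(s)}=\|\phi\|_\infty+\|\phi'\|_\infty+\sup_{x\ne y}\frac{|\phi'(x)-\phi'(y)|}{|x-y|^{s-1}}.$$

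**Theorem 5.** *Let $s\in[1,2)$, $\delta\in(0,1)$ and $\sigma_0\in\mathcal{PL}\cup\mathcal H^2$. Let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(0)=0$ and $\psi(x)=o(x^s)$ as $x\downarrow0$. Let the innovations be uniform on $\{-1,1\}$, and let $b=0$. Then there are*

- *an activation $\sigma=\sigma_0+\phi$ with $\|\phi\|_{(s)}\le\delta$,*
- *coefficients with $\sum_j\psi(|a_j|)<\infty$, $\widehat a$ continuous and $\|\widehat a-1\|_\infty\le\delta$,*
- *sequences $n_k\uparrow\infty$, $\alpha_k$ and $\gamma_k$ with $\sqrt{n_k}\,\gamma_k\to\infty$,*

*such that every probability distribution on $\mathbb R$ is a subsequential limit of $(\mathrm{GAP}_{n_k}-\alpha_k)/\gamma_k$.*

The case $s=1$ shows that $\sum|a_j|<\infty$ in [3] cannot be replaced by $\sum\psi(|a_j|)<\infty$ for any $\psi(x)=o(x)$, even with bounded innovations and a continuous transfer function. The input in Theorem 5 satisfies A$(2,4)$, so all ReLU and sigmoid networks are asymptotically normal on it. The failure is caused by a $C^1$-small change of the activation.

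### 4.3 Finite variance

If nothing beyond a finite variance is assumed, absolute summability is necessary for each individual coefficient sequence, already for the ReLU.

**Theorem 6.** *Let $\sum_ja_j^2<\infty$, $\sigma(x)=x_+$ and $b=0$. Then $\sqrt n(\mathrm{GAP}_n-\mathbb E\,\mathrm{GAP}_n)$ is tight for every centered innovation distribution with finite variance if and only if $\sum_j|a_j|<\infty$.*

Theorems 4–6 are proved in Appendix C.

## 5 Related literature

Central limit theorems for functions of linear processes with summable coefficients were obtained by Ho and Hsing [10], Wu [16] and Furmańczyk [9]. Abadir et al. [1] treat weighted sums of the linear process itself, and [3] combines weights with Lipschitz nonlinearities. For Gaussian innovations, the Breuer–Major theorem [5] requires no smoothness of the nonlinearity. The differences between activations found here come from non-Gaussian inputs.

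For $a_j=O(j^{-\beta})$ with $1/2<\beta<1$, Cheng and Ho [6] extend the expansion of [10] to functions of several consecutive observations. They assume at least eight moments, and that the function becomes differentiable after averaging over finitely many innovations. Kong and Wang [12] study Poisson-driven moving averages with such decay, after removing the low-order chaoses. They show that $1/(2\beta-1)$ is the sharp threshold for Hölder regularity in their setting. This threshold exceeds one, so their limit theorem does not cover the ReLU. Both papers allow long memory, which Assumption A$(r,p)$ excludes.

Surgailis [14] showed that single large innovations can dominate a nonlinear sum even when the variance is finite. For coefficients decaying as $j^{-\beta}$ and tail index $\alpha\in(2,4)$, he obtained stable limits in part of the region $\alpha\beta<2$. See [17] for critical cases with $\alpha\le2$. Theorem 4 uses his mechanism, and part (a) reproduces his boundary. Part (b) shows that, with discrete innovations and irregular coefficients, a kink causes failure strictly beyond that boundary. Theorem 1(b) shows where this failure stops.

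Sums having many different subsequential limits go back to Doeblin [7], and Volný [15] found such behavior for generic functions on dynamical systems. Theorem 5 obtains it for a Lipschitz function of a single observation of a linear process.

Our proof of Theorem 1 starts from the martingale decomposition used in [10, 9, 3]. The use of convexity follows the proof of the convex Poincaré inequality [4, Theorem 3.17]. Randomizing a small fraction of the coordinates is familiar from the theory of noise stability [2].

# Appendix

### Additional notation and tools

Constants $C$ may change from line to line. Coefficients with negative index are zero. We use four standard results.

**(T1) Parseval's identity.** If the matrices $(B_i)_{i\ge0}$ have a bounded transfer function and the vector sequence $(\mathbf u_t)$ is finitely supported, then
$$\sum_{j\in\mathbb Z}\Big\|\sum_{i\ge0}B_i^\top\mathbf u_{j+i}\Big\|^2\le\|\widehat B\|_\infty^2\sum_t\|\mathbf u_t\|^2.$$
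For a scalar sequence, $\|a\|\le\|\widehat a\|_\infty\le\sum_i|a_i|$.

**(T2) The Efron–Stein inequality** [4, Theorem 3.1]. Let $F$ be a square integrable function of independent variables. Let $F^{(j)}$ result from replacing the $j$-th variable by an independent copy. Then $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})_+^2$. This extends to countably many variables by martingale convergence.

**(T3) Esseen's inequality** [8]. Let the $\xi_k$ be independent, and let $\tilde\xi_k$ be the difference of two independent copies of $\xi_k$. With an absolute constant $C$, for all $\lambda>0$,
$$\sup_x\mathbb P\Big(x\le\sum_k\xi_k\le x+\lambda\Big)\le C\Big(\sum_k\mathbb E\min\{1,\tilde\xi_k^2/\lambda^2\}\Big)^{-1/2}.$$
This extends to almost surely convergent series, because an additional independent summand cannot increase the left side.

**(T4) The central limit theorem under finite-range dependence** [11, Theorem 1.1]. Consider a centered triangular array whose rows are $m$-dependent for a fixed $m$. If the row sums have variance one and the Lindeberg condition holds, then the row sums converge to $\mathcal N(0,1)$.

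## A Proof of Theorem 1

Write $\mathbf Z_j=B\mathbf Z_j^\circ$, where $\mathbf Z_j^\circ$ has identity covariance, and replace $A_j$ by $A_jB$. This preserves A$(r,p)$, so we may assume $\operatorname{Cov}(\mathbf Z_0)=I$.

Let $\mu$ be the law of $\mathbf Z_0$. Fix $R\ge1$ so large that $\mathbb P(\|\mathbf Z_0\|\le R)\ge1/2$ and that the conditional law $\nu$ of $\mathbf Z_0$ given this event has covariance at least $I/2$. Note that $\nu\le2\mu$.

Let $(V_j)$ be i.i.d. uniform on $(0,1)$ and independent of $(\mathbf Z_j)$. We consider centered, square integrable sequences $Y=(Y_t)$ obtained by applying a fixed function to the shifts of $(\mathbf Z_j,V_j)_j$. Such a sequence is *local* if the function depends on finitely many coordinates. Define
$$\|Y\|_*=\sup\Big\{\Big\|\sum_tw_tY_t\Big\|_{L^2}:\ w\text{ finitely supported},\ \|w\|\le1\Big\}.$$
This norm is finite for local sequences.

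**Proposition 7.** *Assume A$(r,p)$, let $f$ satisfy (a) or (b) of Theorem 1, and put $Y_t=f(\mathbf X_t)-\mathbb Ef(\mathbf X_t)$. For every $\varepsilon>0$ there is a local sequence $Y^\varepsilon$ with $\|Y-Y^\varepsilon\|_*\le\varepsilon$.*

*Proof.* In case (b), by linearity, we may assume that $f=\max\{\ell_1,\dots,\ell_Q\}$ with affine functions $\ell_1,\dots,\ell_Q$. Let $g(\mathbf x)$ be the gradient of the first of these functions that attains the maximum at $\mathbf x$. In case (a), let $g=\nabla f$ if $r>1$ and $g=0$ if $r=1$. In all cases $g$ is bounded. Put
$$\rho(\mathbf x,\mathbf v)=f(\mathbf x+\mathbf v)-f(\mathbf x)-g(\mathbf x)^\top\mathbf v.$$

Take $\theta=0$ in case (a) and $\theta\in(0,1)$ in case (b). Define
$$\chi_j=\mathbf 1\{V_j\le\theta,\ \|\mathbf Z_j\|\le R\},\qquad\zeta_j=\big(\chi_j,(1-\chi_j)\mathbf Z_j\big).$$
The $\zeta_j$ are i.i.d. Let $\mathcal G$ be the $\sigma$-field they generate. Let $\mathcal G_j$ be generated by those with index at most $j$, and $\mathcal G'$ by those with non-zero index.

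Given $\mathcal G$, the innovations are independent. Those with $\chi_j=0$ are known, and those with $\chi_j=1$ have law $\nu$. Set $\bar Y_t=\mathbb E[Y_t\mid\mathcal G]$.

**Step 1: hiding a few innovations changes little.** In case (a), $\bar Y=Y$. In case (b), first take $w\ge0$ and let $F=\sum_tw_tf(\mathbf X_t)$. Resampling $\mathbf Z_j$ conditionally on $\mathcal G$ moves it by at most $2R\chi_j$. Since $f$ is convex with subgradient $g$,
$$F-F^{(j)}\le2R\chi_j\|\Gamma_j\|,\qquad\Gamma_j=\sum_{i\ge0}A_i^\top w_{j+i}\,g(\mathbf X_{j+i}).$$
We have $\chi_j\le\mathbf 1\{V_j\le\theta\}$, and $V_j$ is independent of $\Gamma_j$. Applying (T2) conditionally on $\mathcal G$, and then (T1), gives
$$\mathbb E\big(F-\mathbb E[F\mid\mathcal G]\big)^2\le4R^2\theta\sum_j\mathbb E\|\Gamma_j\|^2\le4R^2\theta\,\|\widehat A\|_\infty^2\|g\|_\infty^2\|w\|^2.$$
Splitting a general $w$ into its positive and negative parts, we obtain $\|Y-\bar Y\|_*\le C\sqrt\theta$ with $C$ independent of $\theta$. Fix $\theta$ so that this is at most $\varepsilon/3$.

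**Step 2: truncation with Fejér weights.** Let $P_j=\mathbb E[\,\cdot\mid\mathcal G_j]-\mathbb E[\,\cdot\mid\mathcal G_{j-1}]$. By independence and the zero–one law,
$$\bar Y_t=\mathbb E[Y_t\mid\mathcal G_t]=\sum_{i\ge0}P_{t-i}Y_t\quad\text{in }L^2.$$
Define
$$\bar Y^H_t=\sum_{i=0}^{H-1}\Big(1-\frac iH\Big)P_{t-i}Y_t,\qquad\kappa_i=\min\{1,i/H\}.$$
We show that $\|\bar Y-\bar Y^H\|_*\to0$ as $H\to\infty$.

Let $\mathbf X_i(\mathbf z)=\mathbf X_i+A_i(\mathbf z-\mathbf Z_0)$ be the input with $\mathbf Z_0$ replaced by $\mathbf z$. Put
$$F_j(\mathbf z)=\sum_{i\ge0}\kappa_iw_{j+i}f(\mathbf X_i(\mathbf z)),\qquad\Phi_j(\mathbf z)=\mathbb E[F_j(\mathbf z)\mid\mathcal G'].$$
Orthogonality of the $P_j$ and stationarity give
$$\Big\|\sum_tw_t(\bar Y_t-\bar Y_t^H)\Big\|_{L^2}^2=\sum_j\|P_0F_j(\mathbf Z_0)\|_{L^2}^2.\tag{2}$$

The conditional expectation of $F_j(\mathbf Z_0)$ given $\mathcal G'$, $\mathbf Z_0$ and $V_0$ is $\Phi_j(\mathbf Z_0)$. Hence $P_0F_j(\mathbf Z_0)=P_0\Phi_j(\mathbf Z_0)$. For deterministic $\mathbf y$, the variable $\Phi_j(\mathbf y)$ is $\mathcal G'$-measurable, so $P_0\Phi_j(\mathbf y)=0$. As $P_0$ is an orthogonal projection,
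$$\|P_0F_j(\mathbf Z_0)\|_{L^2}^2\le\int\|\Phi_j(\mathbf z)-\Phi_j(\mathbf y)\|_{L^2}^2\,\mu(d\mathbf z)\quad\text{for every }\mathbf y.\tag{3}$$

With $\Lambda_j(\mathbf y)=\sum_i\kappa_iA_i^\top w_{j+i}\,g(\mathbf X_i(\mathbf y))$, we have
$$F_j(\mathbf z)-F_j(\mathbf y)=\Lambda_j(\mathbf y)^\top(\mathbf z-\mathbf y)+\sum_i\kappa_iw_{j+i}\,\rho\big(\mathbf X_i(\mathbf y),A_i(\mathbf z-\mathbf y)\big).$$
Let $\|\mathbf y\|\le R$ and $u=R+\|\mathbf z\|$. With the functions $e_i$ from Lemma 8 below,
$$\|\Phi_j(\mathbf z)-\Phi_j(\mathbf y)\|_{L^2}^2\le2u^2\,\mathbb E\|\Lambda_j(\mathbf y)\|^2+2\Big(\sum_i\kappa_i|w_{j+i}|e_i(u)\Big)^2.\tag{4}$$

We now average over $\mathbf y\sim\nu$. Using $\nu\le2\mu$, stationarity and (T1),
$$\sum_j\int\mathbb E\|\Lambda_j(\mathbf y)\|^2\nu(d\mathbf y)\le2\sum_j\mathbb E\Big\|\sum_i\kappa_iA_i^\top w_{j+i}\,g(\mathbf X_{j+i})\Big\|^2\le2\|\widehat{\kappa A}\|_\infty^2\|g\|_\infty^2\|w\|^2,$$
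where $\kappa A=(\kappa_iA_i)_i$. Also by (T1), the last term of (4), summed over $j$, is at most $2\|w\|^2(\sum_i\kappa_ie_i(u))^2$. Together with (2) and (3), this gives
$$\|\bar Y-\bar Y^H\|_*^2\le C\|\widehat{\kappa A}\|_\infty^2+2\,\mathbb E\Big(\sum_i\kappa_i\,e_i(R+\|\mathbf Z_0\|)\Big)^2.$$

The function $\widehat{\kappa A}$ is the difference between $\widehat A$ and its Fejér mean. It tends to zero uniformly because $\widehat A$ is continuous. The second term tends to zero by dominated convergence, since $\kappa_i\to0$ for each $i$, $\sum_ie_i(u)\le Cu^{p/2}$ and $\mathbb E\|\mathbf Z_0\|^p<\infty$. Fix $H$ with $\|\bar Y-\bar Y^H\|_*\le\varepsilon/3$.

**Step 3: localization.** For fixed $i<H$, let
$$D_t=P_{t-i}Y_t,\qquad D^k_t=\mathbb E[D_t\mid\zeta_{t-i-k},\dots,\zeta_{t-i}].$$
The sequence $D^k$ is local. Because the $\zeta_j$ are independent, both $D$ and $D^k$ are martingale differences for the filtration $(\mathcal G_{t-i})_t$. Hence
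$$\|D-D^k\|_*=\|D_0-D_0^k\|_{L^2}\to0\quad\text{as }k\to\infty.$$
Making this replacement in the $H$ terms of $\bar Y^H$, with $k$ large, gives a local sequence within $\varepsilon/3$ of $\bar Y^H$. ∎

*Proof of Theorem 1.* Let $Y_m$ be the centered sequence associated with $f_m$, and let $Y_m^\varepsilon$ be given by Proposition 7. Denote the vector in the theorem by $\mathbf S_n$, and its analogue for the $Y^\varepsilon_m$ by $\mathbf S_n^\varepsilon$. By (W1), $\sum_t(w^{(n)}_{t,m})^2=O(n)$. Therefore
$$\sup_n\mathbb E\|\mathbf S_n-\mathbf S_n^\varepsilon\|^2\le C\varepsilon^2.\tag{5}$$

Local sequences have only finitely many non-zero covariances. By (W1), $\operatorname{Cov}(\mathbf S_n^\varepsilon)$ therefore converges to the matrix $\Sigma^\varepsilon$ defined as in (1) from the $Y^\varepsilon_m$.

A linear combination of the components of $\mathbf S^\varepsilon_n$ is a sum of variables with a fixed range of dependence. Its $t$-th term is bounded by $n^{-1/2}\max_m|w^{(n)}_{t,m}|\,\Xi_t$, where $(\Xi_t)$ is stationary and square integrable. The Lindeberg condition thus follows from (W1) and (W2). If the limiting variance is positive, (T4) applies. If it is zero, the sum tends to zero in $L^2$. Hence $\mathbf S_n^\varepsilon\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^\varepsilon)$.

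It remains to identify the limit of $\Sigma^\varepsilon$. For two sequences $Y$ and $Y'$,
$$\sum_{|h|<H}\Big(1-\frac{|h|}H\Big)G_{m\ell}(h)\operatorname{Cov}(Y_0,Y'_h)=\lim_{n\to\infty}\frac1{nH}\sum_I\operatorname{Cov}\Big(\sum_{t\in I}w^{(n)}_{t,m}Y_t,\sum_{t\in I}w^{(n)}_{t,\ell}Y'_t\Big),$$
where $I$ runs over all sets of $H$ consecutive integers. By the Cauchy–Schwarz inequality, the absolute value is at most $\sqrt{G_{mm}(0)G_{\ell\ell}(0)}\,\|Y\|_*\|Y'\|_*$.

The sums in (1) therefore differ from their local counterparts by $O(\varepsilon)$, uniformly in $H$. It follows that the limit (1) exists and that $\Sigma^\varepsilon\to\Sigma$ as $\varepsilon\to0$. Together with (5), this proves the theorem. ∎

## B Technical lemmas

The exponent $6-4/r$ comes from the following estimate.

**Lemma 8.** *In the setting of the proof of Proposition 7, with $\theta$ fixed, there are continuous functions $e_i:[1,\infty)\to[0,\infty)$, $i\ge0$, such that $\sum_ie_i(u)\le Cu^{p/2}$ and*
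$$\big\|\mathbb E[\rho(\mathbf X_i(\mathbf y),A_i\mathbf v)\mid\mathcal G']\big\|_{L^2}\le e_i(u)\qquad\text{for all }\mathbf y\text{ and all }\|\mathbf v\|\le u.$$

*Proof.* In case (a), $|\rho(\mathbf x,\mathbf v)|\le C\|\mathbf v\|^r$, so we can take $e_i(u)=C\|A_i\|^ru^r$.

In case (b), let $\ell_k$ be the affine function selected at $\mathbf x$ and $\ell_{k'}$ the one selected at $\mathbf x+\mathbf v$. Their difference $\ell=\ell_{k'}-\ell_k$ satisfies
$$\ell(\mathbf x)\le0\le\rho(\mathbf x,\mathbf v)=\ell(\mathbf x)+\nabla\ell^\top\mathbf v.$$
Summing over the finitely many possible differences $\ell$, we get
$$0\le\rho(\mathbf x,\mathbf v)\le\sum_\ell|\nabla\ell^\top\mathbf v|\,\mathbf 1\{|\ell(\mathbf x)|\le|\nabla\ell^\top\mathbf v|\}.$$
It suffices to treat one $\ell$. Put $c_k=\|A_k^\top\nabla\ell\|$, so that $\sum_kc_k^r<\infty$. Indices $i$ with $c_i=0$ contribute nothing. For the others we must bound $c_iu\|\Pi_i\|_{L^2}$, where
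$$\Pi_i=\mathbb P\big(|\ell(\mathbf X_i(\mathbf y))|\le c_iu\ \big|\ \mathcal G'\big).$$

Fix such an $i$. Put $\beta_k=\min\{1,c_k^2/c_i^2\}$ and $B_i=\sum_k\beta_k\in[1,\infty)$. Given $\mathcal G'$, the variable $\ell(\mathbf X_i(\mathbf y))$ is a constant plus the series of independent terms $\xi_k=\nabla\ell^\top A_k\mathbf Z_{i-k}$, $k\ne i$.

If $\chi_{i-k}=1$, the conditional symmetrization of $\xi_k$ satisfies $|\tilde\xi_k|\le2Rc_k$ and $\mathbb E[\tilde\xi_k^2\mid\mathcal G']\ge c_k^2$. With $\lambda=2Rc_iu$, this gives
$$\mathbb E\big[\min\{1,\tilde\xi_k^2/\lambda^2\}\ \big|\ \mathcal G'\big]\ge\frac{c_k^2}{4R^2u^2\max\{c_i^2,c_k^2\}}=\frac{\beta_k}{4R^2u^2}.$$
By (T3),
$$\Pi_i\le Cu\,W^{-1/2},\qquad W=\sum_{k\ne i}\chi_{i-k}\beta_k.$$

Suppose that $B_i\ge2$. Since $\mathbb P(\chi_0=1)\ge\theta/2$, we have $\mathbb EW\ge\theta B_i/4$. Also $\operatorname{Var}W\le\mathbb EW$, so Chebyshev's inequality gives $\mathbb P(W<\mathbb EW/2)\le4/\mathbb EW$. Using $\Pi_i\le1$ on this event, we obtain $\mathbb E\Pi_i^2\le Cu^2/B_i$. The same bound is trivial if $B_i<2$. We may therefore take
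$$e_i(u)=Cc_iu\min\{1,uB_i^{-1/2}\}.$$

To sum these terms, arrange the non-zero $c_i$ as $c_{(1)}\ge c_{(2)}\ge\cdots$ and let $T_m=\sum_{k\ge m}c_{(k)}^2$. The corresponding values of $B_i$ satisfy
$$B_{(m)}\ge m\qquad\text{and}\qquad B_{(m)}\ge T_m/c_{(m)}^2.$$

For $r=1$, we have directly $\sum_ie_i(u)\le Cu$.

For $1<r<2$, let $r'=r/(r-1)>2$. Hölder's inequality yields
$$\sum_ie_i(u)\le Cu\Big(\sum_{m\ge1}\min\{1,u/\sqrt m\}^{r'}\Big)^{1/r'}\le Cu^{1+2/r'}=Cu^{3-2/r}.$$

For $r=2$, the inequality $c_{(m)}^2/\sqrt{T_m}\le2(\sqrt{T_m}-\sqrt{T_{m+1}})$ gives
$$\sum_ie_i(u)\le Cu^2\sum_m\frac{c_{(m)}^2}{\sqrt{T_m}}\le Cu^2.$$

In all three cases the bound is $Cu^{3-2/r}$, and $3-2/r\le p/2$ by assumption. ∎

The remaining lemmas are used in the counterexamples.

**Lemma 9.** *Let $f:\mathbb R\to\mathbb R$ be the sum of a function in $\mathcal{PL}$ and a function in $\mathcal H^2$. Let $X_t=\sum_ja_jZ_{t-j}$, with $a$ finitely supported, $\|\widehat a\|_\infty\le2$, and i.i.d. innovations bounded by $R$. For every finite $I\subset\mathbb Z$ and all real numbers $x_t$,*
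$$\operatorname{Var}\Big(\sum_{t\in I}f(X_t+x_t)\Big)\le C|I|,$$
*where $C$ depends only on $f$ and $R$.*

*Proof.* By the triangle inequality, we may assume that $f$ is max-affine or lies in $\mathcal H^2$. In both cases $f(x)-f(x+v)\le-g(x)v+Cv^2$ for a bounded function $g$. Let $F$ be the sum in the lemma. Then
$$F-F^{(j)}\le2R\Big|\sum_{t\in I}a_{t-j}\,g(X_t+x_t)\Big|+4CR^2\sum_{t\in I}a_{t-j}^2.$$
Square and sum over $j$. By (T1), the first term contributes at most $C\|\widehat a\|^2_\infty|I|$ and the second at most $C\|a\|^4|I|$. Now apply (T2). ∎

**Lemma 10.** *(i) If $N\ge2$ is a power of two, there are signs $\varrho_0,\dots,\varrho_{N-1}\in\{-1,1\}$ with $\sum_j\varrho_j=0$ and $\|\widehat\varrho\|_\infty\le2\sqrt N$.*

*(ii) For all large $N$ there are $\eta_0,\dots,\eta_{N^2-1}\in\{0,1\}$ such that the numbers $v_j=\eta_j-1/N$, $0\le j<N^2$, satisfy $\|\widehat v\|_\infty\le C\sqrt{N\log N}$ and $\sum_j|v_j|\le3N$.*

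*Proof.* (i) The Rudin–Shapiro polynomial of length $N/2$ has coefficients $\pm1$ and is bounded by $\sqrt N$ on the circle [13]. Take its coefficients, followed by their negatives.

(ii) Let the $\eta_j$ be independent Bernoulli variables with mean $1/N$. For fixed $\omega$, the real and imaginary parts of $\widehat v(\omega)$ are sums of centered independent terms bounded by one, with total variance at most $N$. By Bernstein's inequality, for large $N$ each exceeds $4\sqrt{N\log N}$ in absolute value with probability at most $2N^{-5}$.

By a union bound, some realization obeys these bounds at $N^4$ equally spaced frequencies. The derivative of $\widehat v$ is bounded by $N^4$, which gives the first claim. Evaluating at $\omega=0$ gives $\sum_j\eta_j\le2N$ for large $N$, and the second claim follows. ∎

**Lemma 11.** *For $k\ge0$, let $X^{(k)}_t=\sum_ja_j^{(k)}Z^{(k)}_{t-j}$, with $a^{(k)}$ finitely supported and centered innovations in $L^p$. Suppose that the sequences $(Z_j^{(k)})_{k\ge0}$ are i.i.d. in $j$. Let $f_k$ be functions with a common Lipschitz constant, and let $\gamma_k\neq0$. Suppose that, for $k\ge1$,*
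$$\|\widehat a^{(k)}-\widehat a^{(k-1)}\|_\infty+\|Z_0^{(k)}-Z_0^{(k-1)}\|_{L^p}+\|f_k-f_{k-1}\|_\infty\le\delta_k,\qquad\delta_{k+1}=\min\Big\{\frac{\delta_k}2,\frac{|\gamma_k|}k\Big\}.\tag{6}$$
*Then the coefficients, innovations and functions converge to limits $a$, $(Z_j)$ and $f$. The transfer function $\widehat a$ is continuous, and the $Z_j$ are i.i.d., centered and in $L^p$. For $X_t=\sum_ja_jZ_{t-j}$ and any $n_k$,*
$$\frac1{\gamma_kn_k}\sum_{t=1}^{n_k}\big(f(X_t)-f_k(X^{(k)}_t)\big)\to0\quad\text{in }L^1.$$

*Proof.* We have $\sum_{m>k}\delta_m\le2\delta_{k+1}\le2|\gamma_k|/k$. Thus the three sequences converge in the norms appearing in (6), with errors at most $2|\gamma_k|/k$. Moreover,
$$\|X_t-X_t^{(k)}\|_{L^2}\le\|a-a^{(k)}\|\,\|Z_0\|_{L^2}+\|a^{(k)}\|\,\|Z_0-Z_0^{(k)}\|_{L^2}\le C|\gamma_k|/k.$$
Hence $\mathbb E|f(X_t)-f_k(X_t^{(k)})|\le C|\gamma_k|/k$ for every $t$. ∎

## C Proofs for Sections 3 and 4

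### Proof of Lemma 2

The representation is Lemma 2 of [3]. It follows by induction, since layer $\ell$ lengthens the window by $k_\ell-1$.

Both function classes contain the affine functions and are closed under linear combinations and affine substitutions. It remains to check that they are closed under $F\mapsto\sigma\circ F$.

For $\mathcal H^1$ this is clear. For $s>1$, the gradient $\sigma'(F)\nabla F$ is a product of bounded Hölder continuous functions of order $s-1$.

A function $\sigma\in\mathcal{PL}$ is an affine function plus a linear combination of shifted ReLUs. If $F_1$ and $F_2$ are max-affine, then $(F_1-F_2)_+=\max\{F_1,F_2\}-F_2\in\mathcal{PL}$. This settles the remaining case. ∎

### Proof of Theorem 3

**Sufficiency.** The window $(\mathbf X_t,\dots,\mathbf X_{t+K-1})$ is a linear process driven by the innovations $(\mathbf Z_{j+K-1})_j$. Its $j$-th coefficient is obtained by stacking $A_{j-K+1},\dots,A_j$, so it satisfies A$(r,p)$. By Lemma 2, Theorem 1 applies to the components of $\mathbf g$.

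Zero padding changes at most $K-1$ summands, each by a quantity bounded in $L^2$. By (W2), this is negligible after division by $\sqrt n$. This proves the claim for weighted pooling, and constant weights give the claim for GAP.

**Necessity.** Suppose that $\sqrt n(\mathrm{GAP}_n-\mathbb E\,\mathrm{GAP}_n)$ is tight and $\sqrt{n_k}|\gamma_k|\to\infty$. Then every subsequential limit of $(\mathrm{GAP}_{n_k}-\alpha_k)/\gamma_k$ is a point mass. The examples in Theorems 4 and 5 therefore violate the central limit theorem. It remains to place them in A$(r,p)$.

If $p<6-4/r$, then $r>1$, and there is $\beta\in(1/r,1)$ with $p<6-4\beta$. Coefficients of order $j^{-\beta}$ are $r$-summable, so Theorem 4(b) proves necessity in (i).

If $p<2r$, choose $\beta\in(1/r,1)$ with $p<2/\beta$. Theorem 4(a) then proves necessity in (ii). Since $\mathcal H^2\subset\mathcal H^s$, it also shows that $p\ge2r$ is necessary in (iii).

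Finally, if $r>s$, apply Theorem 5 with $\psi(x)=x^r$ and with $\sigma_0$ equal to the sigmoid. The resulting activation lies in $\mathcal H^s$, and the input satisfies A$(r,p)$ for every $p$. ∎

### Proof of Theorem 4

We construct the input by adding one block of coefficients and one rare jump size at a time.

**Setup.** Write $f=\sigma(\cdot+b)$ and
$$D_hf(x)=\tfrac12f(x+h)+\tfrac12f(x-h)-f(x).$$
For fixed $h$, this function is bounded and continuous.

In case (a), choose $b$ and $\tau>0$ with $D_\tau f(0)\ne0$. This is possible because $\sigma$ is continuous and not affine. Fix $q\in(p,2/\beta)$.

In case (b), let $b$ be a kink of $\sigma$. Then $f(x)$ is an affine function plus a finite sum $\sum_mc_m(x-x_m)_+$, with distinct $x_m$, $x_1=0$ and $c_1\ne0$. Choose $\tau>0$ so that $\tau\mathbb Q$ contains no $x_m$ other than $x_1$. This excludes only countably many values of $\tau$. Fix $q\in(p,6-4\beta)$.

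Call a pair of a coefficient sequence $a$ and an innovation law *admissible* if:

- $a$ is finitely supported, has entries in $\tau\mathbb Q$, and satisfies $\|\widehat a-1\|_\infty<\delta$;
- the law is symmetric and finitely supported on $\mathbb Z$, with $0<\mathbb P(Z_0=0)<1$;
- in case (a), $\mathbb E\,D_\tau f(U)\ne0$, where $U=\sum_ja_jZ_{-j}$.

An admissible pair exists. Take $a=(a_0,0,\dots)$ with $a_0\in\tau\mathbb Q$ close to $1$, and a symmetric law on $\{-1,0,1\}$ with nearly all its mass at zero.

**Adding one block.** Fix an admissible pair, with $a$ supported in $\{0,\dots,J-1\}$. Constants in this part may depend on the pair. Let $N\ge J$ tend to infinity through powers of four, and put
$$\varepsilon=\frac\tau{\lceil N^\beta\rceil},\qquad z=\begin{cases}\lceil N^\beta\rceil&\text{in case (a)},\\ \sqrt N&\text{in case (b)},\end{cases}\qquad h=\varepsilon z,\qquad n=\lceil z^q\rceil.$$
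Since $z\ge\sqrt N$ and $q>2$, we have $N=o(n)$.

Extend $a$ to $a'$ by setting $a'_{J+i}=\varepsilon\varrho_i$ for $0\le i<N$, with the signs from Lemma 10(i). Let $Z'_j=Z_j+z\xi_j$. Here the $\xi_j$ are i.i.d. and independent of $(Z_j)$, take each of the values $\pm1$ with probability $1/(2n)$, and are zero otherwise. Then
$$\|\widehat{a'}-\widehat a\|_\infty\le2\tau N^{1/2-\beta}\to0,\qquad\mathbb E|Z_0'-Z_0|^p=z^p/n\to0.\tag{7}$$
The new coefficients have indices $j<2N$, so they satisfy $|a'_j|\le2\tau j^{-\beta}$.

Define
$$X'_t=\sum_ja'_jZ'_{t-j},\qquad\tilde X_t=\sum_ja'_jZ_{t-j},\qquad B=N\,\mathbb E\,D_hf(\tilde X_0).$$
By (7), $X_0'\to U$ in $L^2$. The new pair is therefore admissible for large $N$.

**The size of $B$.** We have $\tilde X_0=U+\varepsilon\sqrt N\,G_N$, where $G_N=N^{-1/2}\sum_i\varrho_iZ_{-J-i}$. The variable $G_N$ is independent of $U$ and converges in distribution to a non-degenerate centered normal variable $G$. Also $\varepsilon\sqrt N\to0$.

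In case (a), $h=\tau$, and hence $B/N\to\mathbb E\,D_\tau f(U)\ne0$. Thus $|B|$ has exact order $z^{1/\beta}$.

In case (b), $h=\varepsilon\sqrt N$ and $D_hf(x)=\frac12\sum_mc_m(h-|x-x_m|)_+$. The variable $U$ takes finitely many values, all in $\tau\mathbb Q$, and $\mathbb P(U=0)>0$. Therefore
$$\frac B{Nh}=\frac12\sum_mc_m\,\mathbb E\Big(1-\Big|\frac{U-x_m}h+G_N\Big|\Big)_+\longrightarrow\frac{c_1}2\,\mathbb P(U=0)\,\mathbb E(1-|G|)_+\ne0.$$
Thus $|B|$ has exact order $N^{3/2-\beta}=z^{3-2\beta}$.

In both cases, the choice of $q$ gives
$$\sqrt N\le z\le\sqrt n=o(|B|).\tag{8}$$

**The Poisson limit.** An isolated jump $\pm z$ at time $j$ changes the sum of the activations by
$$\Delta_j^\pm=\sum_{i=0}^{J+N-1}\big(f(\tilde X_{j+i}\pm za'_i)-f(\tilde X_{j+i})\big).$$
The terms with $i<J$ are bounded in total by $Cz$. The sum of the other terms has mean $B$, because exactly half of the signs $\varrho_i$ are positive. By Lemma 9, its standard deviation is $O(\sqrt N)$. Hence, by (8),
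$$\mathbb E|\Delta_j^\pm-B|=O(z)=o(|B|).\tag{9}$$

Let $N_1=J+N$, and call $j$ a jump time if $\xi_j\ne0$. With probability at least $1-3N_1/n\to1$, there is no jump time in $(-N_1,0]\cup(n-N_1,n]$, and any two jump times in $[1,n]$ are at least $N_1$ apart. On this event,
$$\sum_{t=1}^nf(X'_t)=\sum_{t=1}^nf(\tilde X_t)+\sum_{j=1}^n\big(\mathbf 1\{\xi_j=1\}\Delta_j^++\mathbf 1\{\xi_j=-1\}\Delta_j^-\big).$$

The first sum on the right has variance $O(n)=o(B^2)$, by Lemma 9 and (8). The $\xi_j$ are independent of the $\Delta_j^\pm$, and the expected number of jump times in $[1,n]$ is one. By (9), the second sum therefore differs from $B\sum_{j=1}^n|\xi_j|$ by $o(|B|)$ in $L^1$. Since $\sum_{j=1}^n|\xi_j|$ is binomial with parameters $n$ and $1/n$,
$$\frac1\gamma\Big(\frac1n\sum_{t=1}^nf(X_t')-\alpha\Big)\xrightarrow{\mathcal D}\mathrm{Poisson}(1),\qquad\alpha=\mathbb Ef(\tilde X_0),\quad\gamma=\frac Bn.\tag{10}$$
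By (8), $\sqrt n|\gamma|\to\infty$.

**Iteration.** Start from an admissible pair and $\delta_1=1/2$, and let $f_k=f$ for all $k$. At stage $k$, add one block with $N$ so large that the following hold:

- the new pair is admissible, and the inequality in (6) is satisfied;
- the resulting values $n_k,\alpha_k,\gamma_k$ satisfy $n_k>n_{k-1}$ and $\sqrt{n_k}|\gamma_k|\ge k$;
- the law of the left side of (10) is within $1/k$ of $\mathrm{Poisson}(1)$ in the Lévy metric.

This is possible by (7), (8) and (10). Then define $\delta_{k+1}$ by (6).

By Lemma 11, the limiting input has a continuous transfer function and a finite $p$-th moment, and the Poisson limit holds for it along $(n_k)$. Symmetry, integer values, the bound $\|\widehat a-1\|_\infty\le\delta$ and the decay $a_j=O(j^{-\beta})$ all pass to the limit. ∎

### Proof of Theorem 5

The added coefficients will form a lattice-valued sequence minus its mean. Subtracting the mean makes the transfer function small. A periodic perturbation of the activation then ignores the lattice part and detects only the subtracted part, which varies slowly in time.

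**Adding one block.** Let $a$ be rational and supported in $\{0,\dots,J-1\}$, with $\|\widehat a-1\|_\infty<\delta$. Let $f$ be as in Lemma 9, and let $\varphi$ be a real trigonometric polynomial of period one.

Let $K\to\infty$ through multiples of a common denominator of the $a_j$. Put $\omega_K=\sup_{0<x\le1/K}\psi(x)/x^s$, which tends to zero. Choose $M=M_K\to\infty$ so slowly that $M\le\log K$ and $M^3\omega_K\to0$. Set
$$N=\lceil M^3K^s\rceil,\qquad n=\lceil M^4K^{2s}\rceil,\qquad\gamma=\frac1{MK^s}.$$
Then $\sqrt n\,\gamma\ge M\to\infty$ and $n/N^2\to0$.

With $\eta_i$ from Lemma 10(ii), extend $a$ and perturb $f$ by
$$a'_{J+i}=\frac{\eta_i-1/N}K\quad(0\le i<N^2),\qquad\tilde f(x)=f(x)+\gamma\varphi(Kx).$$
The new coefficients are rational, and $\tilde f$ is again as in Lemma 9. Since $1\le s<2$,
$$\|\widehat{a'}-\widehat a\|_\infty\le\frac{C\sqrt{N\log N}}K\to0,\qquad\sum_{j\ge J}\psi(|a'_j|)\le\frac{3N\omega_K}{K^s}\to0,\qquad\|\tilde f-f\|_{(s)}\le C_\varphi\gamma K^s\to0.\tag{11}$$

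**The limit law.** Let $X'_t=\sum_ja'_jZ_{t-j}$ and
$$T_t=-\frac1N\sum_{i=0}^{N^2-1}Z_{t-J-i}.$$
Then $KX'_t-T_t$ is an integer, so $\varphi(KX_t')=\varphi(T_t)$. With $\alpha=\mathbb Ef(X_0')$,
$$\frac1\gamma\Big(\frac1n\sum_{t=1}^n\tilde f(X'_t)-\alpha\Big)=\frac1{\gamma n}\sum_{t=1}^n\big(f(X'_t)-\alpha\big)+\frac1n\sum_{t=1}^n\varphi(T_t).\tag{12}$$

By Lemma 9, the first term on the right has second moment $O(1/(n\gamma^2))\to0$. For $1\le t\le n$, we have $\mathbb E(T_t-T_0)^2\le2n/N^2\to0$. The second term therefore differs from $\varphi(T_0)$ by $o(1)$ in $L^1$. Finally, $T_0$ converges in distribution to a standard normal variable $G$. Thus (12) converges in distribution to $\varphi(G)$.

**Iteration.** The variable $G$ modulo one has a density. Hence every law on $\mathbb R$ is the law of a measurable periodic function of $G$. Such a function is a limit in probability of trigonometric polynomials with rational coefficients. Let $(\varphi_k)$ list each of these polynomials infinitely often. Then every law on $\mathbb R$ is a subsequential limit of the laws of $\varphi_k(G)$.

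Start from $a=(1,0,\dots)$, $f_0=\sigma_0$ and $\delta_1=\delta/2$, and keep the innovations fixed. At stage $k$, add one block with $\varphi=\varphi_k$. Take $K$ so large that the following hold:

- the three quantities in (11) sum to at most $\delta_k$;
- the resulting values $n_k,\alpha_k,\gamma_k$ satisfy $n_k>n_{k-1}$ and $\sqrt{n_k}\gamma_k\ge k$;
- the law of (12) is within $1/k$ of the law of $\varphi_k(G)$ in the Lévy metric.

Then define $\delta_{k+1}$ by (6).

Since $\sum_k\delta_k\le\delta$, the limiting coefficients and the limiting activation $\sigma$ satisfy all the stated bounds. By Lemma 11, the Lévy distance between the laws of $(\mathrm{GAP}_{n_k}-\alpha_k)/\gamma_k$ and $\varphi_k(G)$ tends to zero. This proves the theorem. ∎

### Proof of Theorem 6

If $\sum_j|a_j|<\infty$, tightness follows from Theorem 1 with $r=1$.

Suppose that $\sum_j|a_j|=\infty$. For $k\ge1$, choose an integer $z_k$ with $\sum_{i<z_k}|a_i|\ge4^k$, and put $n_k=4^kz_k^2$. Let the variables $\xi_j^{(k)}$ be independent, take each of the values $\pm1$ with probability $1/(2n_k)$, and be zero otherwise. The innovations
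$$Z_j=\sum_{k\ge1}z_k\xi_j^{(k)}$$
are i.i.d. and centered, with variance $\sum_k4^{-k}<1$.

Fix $k$, and write $n=n_k$, $z=z_k$ and $\xi_j=\xi_j^{(k)}$. Put
$$W_t=z\sum_{j=1}^na_{t-j}\xi_j,\qquad X_t^0=X_t-W_t.$$
The process $X^0$ is independent of $\xi_1,\dots,\xi_n$, and $\mathbb E|X_t^0|\le\|a\|$. Define
$$F^\pm=\sum_{t=1}^n(X_t^0\pm W_t)_+,\qquad F^0=\sum_{t=1}^n(X_t^0)_+.$$

Both $F^+$ and $F^-$ have the law of $n\,\mathrm{GAP}_n$. The law of $F^0$ is that of $n\,\mathrm{GAP}_n$ conditioned on $\xi_1=\dots=\xi_n=0$, an event of probability at least $1/4$. Tightness of $\sqrt n(\mathrm{GAP}_n-\mathbb E\,\mathrm{GAP}_n)$ would therefore imply tightness, as $k\to\infty$, of
$$\frac{F^++F^--2F^0}{\sqrt n}=\frac1{\sqrt n}\sum_{t=1}^n\big(|W_t|-|X_t^0|\big)_+.\tag{13}$$

With probability at least $1/(2e)$, exactly one of $\xi_1,\dots,\xi_n$ is non-zero and its index $j$ is at most $n/2$. On this event, the sum in (13) is at least
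$$z\sum_{i=0}^{z-1}|a_i|-\sum_{i=0}^{z-1}|X^0_{j+i}|.$$
By Markov's inequality, the last sum is at most $2z\|a\|$ with conditional probability at least $1/2$. Since $\sqrt n=2^kz$, the quantity (13) is at least $2^k-2^{1-k}\|a\|$ with probability at least $1/(4e)$. It is therefore not tight, and neither is $\sqrt n(\mathrm{GAP}_n-\mathbb E\,\mathrm{GAP}_n)$. ∎
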